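# THE EULER AND WEIERSTRASS CONDITIONS FOR CRITICAL ARCS OF NONSMOOTH VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partially convexified Euler condition and the Weierstrass condition, known to hold at local minima of a Bolza functional, are shown to hold at every arc where its weak slope in $W_1^1$ vanishes. They therefore apply to saddle points. The integrand may be nonconvex, discontinuous and extended-real-valued, provided that it is lower semicontinuous and satisfies Clarke's generalized Tonelli–Morrey condition and a linear lower bound in the velocity. The multipliers are normal when the integrand is finite. Transversality is expressed by a normal cone defined through deformations. It takes the usual form for minima, and also for smooth endpoint costs with convex constraints. The theorem of Ioffe and Rockafellar follows as a special case.

## 1 Introduction

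We write $W_1^1$ for the space of absolutely continuous arcs $x:[0,1]\to R^n$ with the norm $\|x\|=|x(0)|+\|\dot x\|_1$, and put $e(x)=(x(0),x(1))$. This paper is about the Bolza functional

$$J(x)=l(e(x))+I(x),\qquad I(x)=\int_0^1L(t,x(t),\dot x(t))\,dt,$$

in which $l$ and $L$ may take the value $\infty$. Endpoint constraints and differential inclusions are thereby included.

Ioffe and Rockafellar [16] considered finite integrands that are Lipschitz continuous in the state and merely lower semicontinuous in the velocity. They proved that a local minimizer $x_*$ has an adjoint arc $p$ satisfying the Euler condition

$$\dot p(t)\in\operatorname{conv}\{w:(w,p(t))\in\partial L(t,x_*(t),\dot x_*(t))\}\quad\text{a.e.}\tag{1}$$

together with the Weierstrass and transversality conditions. The convex hull in (1) is taken in one variable only, as in earlier work of Loewen and Rockafellar [19] and Mordukhovich [20]. This makes (1) sharper than Clarke's inclusion

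$$(\dot p(t),p(t))\in\bar\partial L(t,x_*(t),\dot x_*(t))\quad\text{a.e.}\tag{2}$$

The theorem was carried over to nonconvex differential inclusions by Ioffe [13] and by Vinter and Zheng [22]. Clarke [8] and Ioffe [14] then weakened the assumptions on the data considerably; see [2] for a recent account. All these results concern minima.

Many arcs of interest are not minima and are found by minimax arguments. For nonsmooth functionals such arguments yield points of zero *weak slope*, a notion developed by Degiovanni and Marzocchi [11], Katriel [18], and Ioffe and Schwartzman [17]. The general first-order rule at such a point places zero in a convex subdifferential: Clarke's in the Lipschitz case, as in Chang's theory [5], or that of Campa and Degiovanni [4]. This rule does not give (1), as Example 2 below shows. Critical point methods have also been used in optimal control [1, 9], but we know of no result giving (1) and the Weierstrass condition at saddle points of a nonsmooth problem. We prove that criticality alone implies both.

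Our notation follows [21]. Thus $\partial_pf$ and $\partial f$ are the proximal and limiting subdifferentials, and $N_S$ is the limiting normal cone. A bar denotes Clarke's convexified versions [6], and $\delta_D$ is the indicator of a set $D$. Subgradients of $L$ are taken in $(x,y)$.

To treat minima and saddle points together, fix a class $\mathcal K$ of separable metric spaces that contains the one-point spaces and all open subsets of its members. A *family* is a continuous map defined on some $K\in\mathcal K$. Relations between families on $K$ are meant to hold at every $\theta\in K$.

**Definition.** Let $f$ be a function on a metric space, finite at $x_*$. The point $x_*$ is *$\mathcal K$-regular* if there are $\sigma,\delta>0$ with the following property. For every family $(x,\mu,r)$ with

$$f(x)\le\mu,\qquad d(x,x_*)<\delta,\qquad|\mu-f(x_*)|<\delta,\qquad0<r<\delta,$$

there is a family $x'$ on the same parameter space with

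$$d(x',x)\le r,\qquad f(x')\le\mu-\sigma r.\tag{3}$$

Otherwise $x_*$ is *$\mathcal K$-critical*.

Two classes matter most. The smallest, $\mathcal K_0$, consists of the spaces with at most one point. Every local minimizer is $\mathcal K_0$-critical.

The largest, $\mathcal K_\infty$, consists of all separable metric spaces. Recall from [4] that the weak slope $|df|(x_*)$ is the supremum of the numbers $\sigma$ for which (3) can be achieved by one continuous map $x'$ of $(x,\mu,r)$, defined for $(x,\mu)\in\operatorname{epi}f$ near $(x_*,f(x_*))$ and small $r\ge0$. On a separable space, *$\mathcal K_\infty$-criticality is the same as $|df|(x_*)=0$.* In one direction, compose a family with that map. In the other, take for $K$ the set of all admissible triples and put $x'=x$ for $r=0$.

The normal cone for the transversality condition is defined in the same way. Put $a_*=e(x_*)$, $S=\operatorname{epi}l$ and $s_*=(a_*,l(a_*))$. A vector $\eta$ lies *outside* $N^{\mathcal K}$ if there are $\sigma,\delta>0$ such that every family $(s,r)$ with $s\in S$, $|s-s_*|<\delta$ and $0<r<\delta$ admits a family $s'$ with

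$$s'\in S,\qquad|s'-s|\le r,\qquad\langle\eta,s'-s\rangle\ge\sigma r.\tag{4}$$

Our assumptions are as follows.

**(H₁)** The function $l:R^{2n}\to R\cup\{\infty\}$ is l.s.c. and finite at $a_*$.

**(H₂)** The functions $L(t,\cdot,\cdot):R^{2n}\to R\cup\{\infty\}$ are l.s.c., the mapping $G(t)=\operatorname{epi}L(t,\cdot,\cdot)$ is measurable, and $L_*(t)=L(t,x_*(t),\dot x_*(t))$ is summable.

**(H₃)** There are $\epsilon>0$, $\beta\ge0$ and $k\in L_1$ such that, for a.e. $t$ and all $(x,y)$ with $|x-x_*(t)|<\epsilon$, one has $L(t,x,y)\ge-k(t)-\beta|y|$ and

$$|w|\le\big(k(t)+\beta|y|+\beta|L(t,x,y)|\big)(1+|v|)\quad\text{for all }(w,v)\in\partial_pL(t,x,y).$$

The last inequality is the generalized Tonelli–Morrey condition of [8]. It holds, for example, for the indicator of a Lipschitz differential inclusion. The lower bound makes $I$ well defined and, by Fatou's lemma, l.s.c. near $x_*$.

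**Theorem 1** *Assume (H₁)–(H₃), and let $x_*$ be $\mathcal K$-critical for $J$ in $W_1^1$. (For $\mathcal K=\mathcal K_\infty$ this means $|dJ|(x_*)=0$.) Then there are $\lambda\in\{0,1\}$ and $p\in W_1^1$, not both zero, that satisfy*

*(a) the Euler condition:*
$$\dot p(t)\in\operatorname{conv}\{w:(w,p(t),-\lambda)\in N_{G(t)}(x_*(t),\dot x_*(t),L_*(t))\}\quad\text{a.e.};$$

*(b) the Weierstrass condition: for a.e. $t$ and all $y\in\operatorname{dom}L(t,x_*(t),\cdot)$,*
$$\lambda L(t,x_*(t),y)\ge\lambda L_*(t)+\langle p(t),y-\dot x_*(t)\rangle;$$

*(c) the transversality condition: $(p(0),-p(1),-\lambda)\in N^{\mathcal K}$.*

*If $\dot x_*(t)\in\operatorname{int}\operatorname{dom}L(t,x_*(t),\cdot)$ on a set of positive measure, then $\lambda=1$, and (a) is (1).*

When $\lambda=1$, Proposition 1 below reduces (c) to the familiar inclusion

$$(p(0),-p(1))\in\partial l(a_*)\tag{5}$$

in two cases:

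- $\mathcal K=\mathcal K_0$ and $l$ is arbitrary;
- $\mathcal K$ is arbitrary and $l=\varphi+\delta_D$, where $\varphi$ is $C^1$ or finite convex, and $D$ is a closed convex set or a closed $C^2$ submanifold.

For a general $l$, (5) can fail at a saddle point, and (c) with $\lambda=1$ cannot be improved (Example 1).

The assumptions of [16] concern bounded velocity perturbations only. To match them, let $J_R$ be the functional obtained by giving $L$ the value $\infty$ where $|y-\dot x_*(t)|>R$.

**Corollary 1** *Assume (H₁) and (H₂) with $L$ finite. Suppose that for every $R>0$ there are $\epsilon_R>0$ and $k_R\in L_1$ such that*
$$|L(t,x,y)|\le k_R(t),\qquad|L(t,x,y)-L(t,x',y)|\le k_R(t)|x-x'|$$
*whenever $x,x'$ are within $\epsilon_R$ of $x_*(t)$ and $|y-\dot x_*(t)|\le R$. If $x_*$ is $\mathcal K$-critical for one $J_R$, then (a) and (c) hold with $\lambda=1$. If it is $\mathcal K$-critical for $J_R$ with arbitrarily large $R$, then (a), (b) and (c) hold with $\lambda=1$ and a single arc $p$.*

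A weak minimizer is $\mathcal K_0$-critical for some $J_R$, and a local minimizer in $W_1^1$ is $\mathcal K_0$-critical for all of them. Hence the corollary contains the whole of [16, Theorem 1]. For minimizers we claim nothing beyond [8, 14]. What is new is that minimality can be dropped.

The choice of metric matters. For $L=(y^2-1)^2$, the zero arc solves the classical Euler equation but violates (b), so it is not critical in $W_1^1$.

The usual proofs replace the problem by a smoother one and study its approximate minimizers. That is not possible at a saddle point. We assume instead that no multipliers exist and construct the deformation (3). We borrow the decoupling of the state from the integrand [7, 16, 22], the reduction to exact penalties by an error bound [13, 15], and the continuous splicing of measurable functions [12, 3]. The main step, Theorem 2, lowers a whole family of decoupled states continuously, at a rate independent of the penalty parameter. It supplies both the descent and the return to feasible arcs.

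Section 2 contains the tools for handling families, and Sections 3 and 4 treat the decoupled problem. Theorem 1 and its corollary are proved in Section 5. Section 6 gives a mountain pass existence theorem for (1) under strong convexity in the velocity, and Section 7 gives examples.

## 2 Deformations and Splicing

We shall use one observation repeatedly. Suppose that a family can be moved by at most $r$ whenever $r$ is continuous and positive. If $r$ is continuous and only nonnegative, we can move the family on the open set $\{r>0\}$ and leave it unchanged elsewhere. The result is still continuous.

**Proposition 1** *The set $N^{\mathcal K}$ is a closed cone. Moreover:*

*(i) $N^{\mathcal K_0}\subset N_S(s_*)$.*

*(ii) Let $l=\varphi+\delta_D$, where $\varphi$ is Lipschitz near $a_*$, $D$ is closed, and each point near $a_*$ has a unique nearest point in $D$. If $(q,-\lambda)\in N^{\mathcal K}$ and $\lambda\ge0$, then $q\in\lambda\bar\partial\varphi(a_*)+\bar N_D(a_*)$.*

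**Proof.** The set is clearly a cone. If (4) holds for $\eta$, it holds with $\sigma/2$ for every vector within $\sigma/2$ of $\eta$. So the complement is open.

(i) Let $\eta\in N^{\mathcal K_0}$. There are $s_j\to s_*$ in $S$ and positive $r_j\to0$ such that $\langle\eta,s-s_j\rangle<r_j/j$ for all $s\in S$ with $|s-s_j|\le r_j$. Ekeland's principle gives a point $\tilde s_j\in S$ within $r_j/2$ of $s_j$ that locally minimizes $-\langle\eta,\cdot\rangle+(2/j)|\cdot-\tilde s_j|$ on $S$. Thus $\operatorname{dist}(\eta,N_S(\tilde s_j))\le2/j$, and we pass to the limit.

(ii) If the inclusion fails, separation gives a Clarke tangent vector $v$ to $D$ at $a_*$ with $\langle q,v\rangle>\lambda\varphi^\circ(a_*;v)$. The projection $\pi$ onto $D$ is single-valued, hence continuous, near $a_*$. For $s=(a,\ell)\in S$ put

$$a'=\pi(a+rv),\qquad s'=(a',\ell+\varphi(a')-\varphi(a))\in S.$$

If $v$ is taken short enough, then $|s'-s|\le r$. By tangency, $a'=a+rv+o(r)$ as $(a,r)\to(a_*,0)$ with $a\in D$. Therefore

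$$\langle(q,-\lambda),s'-s\rangle\ge r\big(\langle q,v\rangle-\lambda\varphi^\circ(a_*;v)\big)-o(r),$$

and $(q,-\lambda)\notin N^{\mathcal K}$. ∎

**Lemma 1** *Let $Q$ be a compact set disjoint from $N^{\mathcal K}$. There are $\sigma_Q,\delta_Q>0$ such that every family $(s,\eta,r)$ with $s\in S$, $|s-s_*|<\delta_Q$, $\eta\in Q$ and $0<r<\delta_Q$ admits a family $s'$ satisfying (4) with $\sigma=\sigma_Q$.*

**Proof.** Cover $Q$ by finitely many open balls with centers $\eta_i\in Q$ and radii $\sigma_i/2$, where $\sigma_i,\delta_i$ are constants for $\eta_i$ in (4). Let $\{\phi_i\}$ be a subordinate partition of unity. Put $\sigma_Q=\min\sigma_i/2$ and $\delta_Q=\min\delta_i/2$.

Apply (4) successively for $\eta_1,\eta_2,\dots$ with steps $r_i=\phi_i(\eta)r$. All intermediate points are at distance less than $2\delta_Q$ from $s_*$, so this is allowed. The $i$-th displacement has length at most $r_i$, and its scalar product with $\eta$ is at least $\sigma_ir_i/2$. Summing over $i$ proves the lemma. ∎

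The next lemma is a form of the continuous Lyapunov theorem of [12, 3]. We include a direct proof. Partitions of unity are always taken countable, with locally finite supports.

**Lemma 2** *Let $\{\psi_i\}$ be a partition of unity on a separable metric space $K$. Let $f_i:K\to L_1([0,1];R^d)$ and $\zeta:K\to(0,\infty)$ be continuous. Then there are measurable partitions $\{T_i(\theta)\}$ of $[0,1]$ such that the characteristic functions $\chi_{T_i(\theta)}$ depend continuously on $\theta$ in $L_1$, $T_i(\theta)=\emptyset$ when $\psi_i(\theta)=0$, and*

$$\sum_i\Big|\int_{T_i(\theta)}f_i(\theta)\,dt-\psi_i(\theta)\int_0^1f_i(\theta)\,dt\Big|\le\zeta(\theta).\tag{6}$$

**Proof.** For $\nu\ge1$ and an interval $A\subset[0,1)$, let $T(\nu,A)$ be the set of $t\in[0,1]$ for which the fractional part of $\nu t$ lies in $A$. The seminorm

$$D_\nu(f)=\sup_A\Big|\int_{T(\nu,A)}f\,dt-|A|\int_0^1f\,dt\Big|$$

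is at most $\|f\|_1$. It tends to zero as $\nu\to\infty$ for step functions, and hence for all $f\in L_1$.

Let $A_i(\theta)$ be consecutive half-open intervals of lengths $\psi_i(\theta)$ filling $[0,1)$. By continuity and local finiteness, each point of $K$ has a neighborhood on which the sets $T(\nu,A_i(\theta))$ satisfy (6) for all $\nu$ at or above some threshold. Average these thresholds by a partition of unity. This gives a continuous function $\nu(\theta)$ that is, at each $\theta$, no smaller than one of the thresholds valid there.

Put $T_i(\theta)=T(\nu(\theta),A_i(\theta))$. Along any convergent sequence of parameters, the characteristic functions converge almost everywhere, and so in $L_1$. ∎

## 3 An Auxiliary Problem: Decoupling

By translating the variables and subtracting $L_*(t)$ and $l(a_*)$, we may assume until the end of the proof of Theorem 1 that

$$x_*=0,\qquad L(t,0,0)=0,\qquad l(0,0)=0.$$

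The assumptions persist with a larger $k$. We write points of $G(t)$ as $(z,u)$, where $u=(y,\alpha)\in R^n\times R$.

After enlarging $k$ and $\beta$, with $k\ge1$ and $\beta\ge1$, and putting $\kappa(t,u)=k(t)+\beta|u|$, we have

$$|w|\le\kappa(t,u)|\eta|\quad\text{whenever }(w,\eta)\in N_{G(t)}(z,u),\ |z|<\epsilon.\tag{7}$$

To see this, note first that $|L(t,z,y)|\le|\alpha|+k(t)+\beta|y|$ at such points of $G(t)$, with the original constants. For nonhorizontal proximal normals, (7) then follows directly from (H₃). A horizontal proximal normal $(w,v,0)$ at $(z,y,\alpha)$ is also one at $(z,y,L(t,z,y))$. By [21, 8.9 and 8.47], $(w,v)$ is a limit of vectors $\lambda_j(w_j,v_j)$, where $\lambda_j\downarrow0$ and the $(w_j,v_j)$ are proximal subgradients at points converging to $(z,y)$ with convergence of the values of $L$. So (H₃) covers this case too. Limiting normals are covered by the continuity of $\kappa(t,\cdot)$.

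Fix $\epsilon_0=\min\{\epsilon/2,1/(2\beta)\}$ and put $G_0(t)=\{(z,u)\in G(t):|z|\le\epsilon_0\}$. Let $\mathcal G$ be the set of measurable selections $g=(z,u)$ of $G_0$ with $u\in L_1$. Give it the metric $d(g,g')=\int_0^1d_t(g(t),g'(t))\,dt$, where

$$d_t\big((z,u),(z',u')\big)=|u-u'|+|\kappa(t,u)z-\kappa(t,u')z'|.$$

This is the $L_1$ distance between the pairs $(\kappa z,u)$. Since $\kappa\ge1$ and $G_0(t)$ is closed, $\mathcal G$ is complete. If $g_i$ are families in $\mathcal G$ and the sets $T_i$ come from Lemma 2, then the *splice* $\sum_i\chi_{T_i}g_i$ is again a family in $\mathcal G$.

A *state* is a triple $\omega=(\xi,g,s)\in R^n\times\mathcal G\times S$, with $s=(a,\ell)$. The states form a complete metric space under the sum of the three distances. We write $|\omega|=d(\omega,0)$ and consider only states with $|\omega|\le\epsilon_0$. Define

$$x_\omega(t)=\xi+\int_0^ty\,dt',\qquad c(\omega)=\ell+\int_0^1\alpha\,dt,$$

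$$P(\omega)=|e(x_\omega)-a|^2+\int_0^1\kappa(t,u)|x_\omega-z|^2dt.$$

The maps $\omega\mapsto x_\omega\in W_1^1$ and $c$ are Lipschitz with constant 1. Moreover,

$$P(\omega)=0\quad\Longrightarrow\quad J(x_\omega)\le c(\omega).\tag{8}$$

For $\lambda\in[0,1]$ and $\tau>0$, the auxiliary functional is

$$E_{\lambda,\tau}=\lambda c+P/(2\tau).$$

Given $(\omega,\lambda,\tau)$, put $x=x_\omega$ and define

$$q=(q_0,q_1)=\frac{e(x)-a}{\tau},\qquad\dot p=\frac{\kappa(t,u)(x-z)}{\tau},\qquad p(1)=-q_1,$$

$$h(t,z',u')=\lambda\alpha'-\langle p(t),y'\rangle+\frac{\kappa(t,u')|x(t)-z'|^2}{2\tau},\qquad H(g')=\int_0^1h(t,g'(t))\,dt.$$

The quantities $P$, $q$, $p\in W_1^1$ and $h(\cdot,g'(\cdot))\in L_1$ depend continuously on $(\omega,\lambda,\tau,g')$. Indeed, along a convergent sequence $\kappa(t,u')(x-z')$ converges in $L_1$, while $x-z'$ converges boundedly in measure.

In this section and the next, $C$ denotes constants depending only on $k$ and $\beta$.

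**Lemma 3** *For any second state $\omega'=(\xi',g',s')$,*

$$\begin{aligned}E_{\lambda,\tau}(\omega')-E_{\lambda,\tau}(\omega)\le{}&\langle q_0-p(0),\xi'-\xi\rangle-\langle(q,-\lambda),s'-s\rangle\\&+H(g')-H(g)+C\,d(\omega,\omega')^2/\tau.\end{aligned}\tag{9}$$

**Proof.** Write $\Delta=x_{\omega'}-x$, $\kappa=\kappa(t,u)$ and $\kappa'=\kappa(t,u')$. Then $\|\Delta\|_\infty\le d(\omega,\omega')$. Because $\beta|x(t)|\le1$,

$$|\kappa'(x-z')-\kappa(x-z)|\le d_t(g,g').\tag{10}$$

Expand the squares in $P(\omega')$. By (10), the terms containing $\Delta$ linearly contribute to $E_{\lambda,\tau}$, up to an error $Cd(\omega,\omega')^2/\tau$, the amount

$$\langle q,e(\Delta)\rangle+\int_0^1\langle\dot p,\Delta\rangle dt=\langle q_0-p(0),\xi'-\xi\rangle-\int_0^1\langle p,y'-y\rangle dt.$$

The terms quadratic in $(\Delta,a'-a)$ are bounded by an error of the same form. Collecting the remaining terms gives (9). ∎

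Call a quadruple $(\omega,\lambda,\tau,\rho)$, with $\lambda\in[0,1]$, *$\delta$-small* if

$$\lambda+\sqrt{P(\omega)}/\tau=1,\qquad|\omega|<\delta,\qquad0<\tau<\delta,\qquad0<\rho\le\delta\tau.$$

The equality normalizes the multipliers, and $\rho$ will be a step length.

**Proposition 2** *Suppose that no nonzero pair $(\lambda,p)$ with $\lambda\in\{0,1\}$ satisfies (a)–(c). Then there is $\delta\in(0,\epsilon_0)$ such that every $\delta$-small quadruple has at least one of the following properties:*

*(i) $|q_0-p(0)|>\delta$;*

*(ii) $\operatorname{dist}((q,-\lambda),N^{\mathcal K})>\delta$;*

*(iii) some $g'\in\mathcal G$ satisfies $d(g',g)<\rho$ and $H(g')<H(g)-\delta\rho$.*

**Proof.** Otherwise there are $\delta_j\downarrow0$ and $\delta_j$-small quadruples with none of these properties. We omit the index $j$ in the first two steps. The normalization and the Cauchy–Schwarz inequality give $|q|\le1$ and $\|\dot p\|_1\le C$. Hence $\|p\|_\infty\le C$.

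*Step 1: Pointwise minimization.* Since (iii) fails, Ekeland's principle applies to $H$ on the closed ball of radius $\rho/2$ around $g$. It gives $\tilde g=(\tilde z,\tilde u)$ with $d(\tilde g,g)\le\rho/4$ that minimizes $H+4\delta d(\cdot,\tilde g)$ on this ball. It follows that, for a.e. $t$,

$$\tilde g(t)\ \text{ minimizes }\ h(t,\cdot)+4\delta d_t(\cdot,\tilde g(t))\ \text{ on }G_0(t).\tag{11}$$

Indeed, if a measurable selection did better on a set of positive measure, we could substitute it for $\tilde g$ on a subset so small that the result stays in the ball.

*Step 2: A bound on the mismatch.* Put $\tilde\kappa=\kappa(t,\tilde u)$ and $b=(x-\tilde z)/\tau$. By (7), $G(t)$ has no nonzero normal of the form $(w,0)$ at $\tilde g(t)$. Hence every normal to $G_0(t)$ there is the sum of a normal to $G(t)$ and a normal to $\{|z|\le\epsilon_0\}$ [21, 6.42].

At $\tilde g(t)$, the subgradients of $d_t(\cdot,\tilde g(t))$ have $z$-component of norm at most $\tilde\kappa$ and $u$-component of norm at most $3/2$. The first-order condition for (11) therefore gives $(w,\eta)\in N_{G(t)}(\tilde g(t))$ and $\nu\ge0$ such that

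$$|w+\nu\tilde z-\tilde\kappa b|\le4\delta\tilde\kappa,\qquad|\eta-(p(t),-\lambda)|\le6\delta+\beta\tau|b|^2/2.\tag{12}$$

Here $\nu=0$ unless $|\tilde z|=\epsilon_0$, and in that case $\langle\tilde z,b\rangle\le0$. Taking the scalar product of $w+\nu\tilde z-\tilde\kappa b$ with $b$ and using (7), we obtain $|b|\le|\eta|+4\delta$. Since $\beta\tau|b|\le2\beta\epsilon_0\le1$, the second inequality in (12) gives

$$|b(t)|\le2\big(|p(t)|+\lambda+10\delta\big)\quad\text{a.e.}\tag{13}$$

Also, by (10), $\|\dot p-\tilde\kappa b\|_1\le\rho/\tau\le\delta$.

*Step 3: Passage to the limit.* By (13), the $b_j$ are uniformly bounded. So $\tilde z_j=x_j-\tau_jb_j\to0$ in $L_\infty$, and $\nu=0$ in (12) for large $j$. Moreover $\tilde u_j\to0$ and $\tilde\kappa_j\to k$ in $L_1$. Thus the functions $\tilde\kappa_jb_j$ and $\dot p_j$ are uniformly integrable. Along a subsequence,

$$\lambda_j\to\lambda,\quad p_j\to p\text{ uniformly},\quad\tilde\kappa_jb_j\to\dot p\text{ weakly in }L_1,\quad\tilde u_j\to0\text{ a.e.}$$

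The failure of (i) gives $q_j\to(p(0),-p(1))$. The failure of (ii) then gives (c).

For a.e. $t$, the sequence $\tilde\kappa_j(t)b_j(t)$ is bounded. By (12), its cluster points lie in

$$W(t)=\{w:(w,p(t),-\lambda)\in N_{G(t)}(0,0)\},$$

which is compact by (7). By Mazur's theorem, convex combinations of the tails of this sequence converge to $\dot p$ almost everywhere. Hence $\dot p(t)\in\operatorname{conv}W(t)$, which is (a).

Now fix $t$ outside the exceptional null sets and take any $u=(y,\alpha)$ with $(0,u)\in G(t)$. By (7), $(w,0)\in N_{G(t)}(0,u)$ forces $w=0$. By Mordukhovich's criterion [21, 9.40], the mapping with graph $G(t)$ then has the Aubin property at $(0,u)$. So there are $u_j'\to u$ with $(x_j(t),u_j')\in G_0(t)$ for large $j$. The quadratic term of $h_j$ vanishes at this point, and (11) gives

$$\lambda_j\tilde\alpha_j(t)-\langle p_j(t),\tilde y_j(t)\rangle\le\lambda_j\alpha_j'-\langle p_j(t),y_j'\rangle+o(1).$$

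In the limit, $0\le\lambda\alpha-\langle p(t),y\rangle$. This is (b).

*Step 4: Nontriviality.* Suppose that $\lambda=0$ and $p=0$. Then $q_j\to0$, and $\|b_j\|_\infty\to0$ by (13). The inequality $H_j(g_j)\le H_j(\tilde g_j)+\delta_j\rho_j$ yields

$$\frac{P(\omega_j)}{\tau_j^2}\le|q_j|^2+\int_0^1\tilde\kappa_j|b_j|^2dt+C\frac{\rho_j}{\tau_j}\longrightarrow0.$$

But the left side equals $(1-\lambda_j)^2$, which tends to 1. So $(\lambda,p)\ne0$. Dividing by $\lambda$ if it is positive, we contradict the hypothesis. ∎

## 4 The Auxiliary Problem: Continuous Descent

**Theorem 2** *Under the hypothesis of Proposition 2, there are $\sigma,\delta_1\in(0,1/2)$ such that every family of $\delta_1$-small quadruples $(\omega,\lambda,\tau,\rho)$ admits a family of states $\omega'$ with*

$$d(\omega',\omega)\le\rho,\qquad E_{\lambda,\tau}(\omega')\le E_{\lambda,\tau}(\omega)-\sigma\rho.$$

**Proof.** Take $\delta$ from Proposition 2, and apply Lemma 1 to

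$$Q=\{\eta:|\eta|\le1,\ \operatorname{dist}(\eta,N^{\mathcal K})\ge\delta\}.$$

Put $\sigma_0=\min\{\delta,\sigma_Q\}$, and let $\delta_1\le\min\{\delta,\delta_Q,\epsilon_0/3\}$. Note that $|(q,-\lambda)|\le1$ by the normalization.

The parameter space is covered by the following open sets: the set where (i) holds, the set where (ii) holds, and, for each fixed $g'\in\mathcal G$, the set where (iii) holds with that $g'$. Choose a subordinate partition of unity. Number it so that $\psi_1$ corresponds to (i), $\psi_2$ to (ii), and $\psi_i$ for $i\ge3$ to (iii) with $g'=g_i$. We move the three components of the state separately.

First, where $\psi_1>0$, put

$$\xi'=\xi-\psi_1\rho\,\frac{q_0-p(0)}{|q_0-p(0)|},$$

and put $\xi'=\xi$ elsewhere.

Second, where $\psi_2>0$, take $s'$ from Lemma 1 with $\eta=(q,-\lambda)$ and $r=\psi_2\rho$. Put $s'=s$ elsewhere.

Third, let $g'$ be a splice of the current $g$, with weight $\psi_1+\psi_2$, and of the $g_i$, with weights $\psi_i$ for $i\ge3$. In Lemma 2 use the tolerance $\sigma_0\rho/2$, the function zero for the current $g$, and

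$$f_i=\big(h(t,g_i)-h(t,g),\ d_t(g_i,g)\big),\qquad i\ge3.$$

Then

$$H(g')-H(g)\le-\delta\rho\sum_{i\ge3}\psi_i+\frac{\sigma_0\rho}2,\qquad d(g',g)\le\rho\sum_{i\ge3}\psi_i+\frac{\sigma_0\rho}2.$$

Thus $\omega'=(\xi',g',s')$ is continuous, $d(\omega',\omega)\le2\rho$ and $|\omega'|\le\epsilon_0$. By (9),

$$E_{\lambda,\tau}(\omega')-E_{\lambda,\tau}(\omega)\le-\sigma_0\rho/2+4C\delta_1\rho\le-\sigma_0\rho/4$$

if $\delta_1$ is small enough. Applying the construction with $\rho/2$ in place of $\rho$ proves the theorem with $\sigma=\sigma_0/8$. ∎

The case $\lambda=0$ gives an error bound that respects continuity in the parameter.

**Corollary 2** *Under the same hypothesis, there is $\delta_2>0$ such that every family of states with $|\omega|<\delta_2$ admits a family $\hat\omega$ with*

$$P(\hat\omega)=0,\qquad d(\hat\omega,\omega)\le\sqrt{P(\omega)}/\sigma.$$

**Proof.** Choose $\delta_2$ so that $|\omega|<\delta_2$ implies $|\omega|+\sqrt{P(\omega)}/\sigma<\delta_1$. On the open set where $P(\omega)>0$, apply Theorem 2 with $\lambda=0$, $\tau=\sqrt{P(\omega)}$ and $\rho=\delta_1\tau$. Leave $\omega$ unchanged elsewhere. We obtain a family $\omega'$ with $P(\omega')\le(1-2\sigma\delta_1)P(\omega)$, and so

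$$d(\omega',\omega)\le\delta_1\sqrt{P(\omega)},\qquad\sqrt{P(\omega')}\le(1-\sigma\delta_1)\sqrt{P(\omega)}.$$

Repeat this operation. The total displacement is at most $\sqrt{P(\omega)}/\sigma$, so every repetition is allowed. The families converge uniformly, and their limit is the required $\hat\omega$. ∎

## 5 Proof of Theorem 1

We first have to pass from families of arcs to families of states. This needs care, because neither $l(e(x))$ nor $I(x)$ need be continuous along a family in $\operatorname{epi}J$.

**Lemma 4** *For every $\delta_3\in(0,\epsilon_0)$ there is $\delta_4\in(0,\delta_3)$ with the following property. Every family $(x,\mu,\zeta)$ with $J(x)\le\mu$, $\|x\|<\delta_4$, $|\mu|<\delta_4$ and $0<\zeta<\delta_4$ admits a family of states $\omega$ with*

$$|\omega|<\delta_3,\qquad\|x_\omega-x\|\le2\zeta,\qquad c(\omega)=\mu+2\zeta,\qquad P(\omega)\le C\zeta^2,$$

*where $C$ depends only on $k$ and $\beta$.*

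**Proof.** For an arc $v$ with $\|v\|<\epsilon_0$ and $J(v)<\infty$, put $g_v=(v,\dot v,L(\cdot,v,\dot v))\in\mathcal G$. We claim that

$$\sup\{d(g_v,0):\|v\|<\delta_4,\ J(v)<\delta_4\}\to0\quad\text{as }\delta_4\to0.\tag{14}$$

Let $v_j\to0$ with $\limsup J(v_j)\le0$, and put $\alpha_j=L(\cdot,v_j,\dot v_j)$. Since $l$ is l.s.c., $\limsup\int\alpha_j\le0$. The negative parts $\alpha_j^-$ tend to zero in measure because $L(t,\cdot,\cdot)$ is l.s.c. They are bounded by $k+\beta|\dot v_j|$, so they tend to zero in $L_1$. Hence $\|\alpha_j\|_1=\int\alpha_j+2\int\alpha_j^-\to0$, and (14) follows.

For each parameter $\theta'$, the conditions

$$\|x(\theta')-x(\theta)\|<\zeta(\theta),\qquad I(x(\theta'))<I(x(\theta))+\zeta(\theta)$$

define an open neighborhood of $\theta'$, since $I$ is l.s.c. Take a partition of unity $\{\psi_i\}$ subordinate to such neighborhoods of points $\theta_i$, and write $v_i=x(\theta_i)$. Let $g=(z,y,\alpha)$ be the splice of the $g_{v_i}$ obtained from Lemma 2 with tolerance $\zeta$ and

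$$f_i=\big(|\dot v_i-\dot x|,\ L(t,v_i,\dot v_i),\ d_t(g_{v_i},0)\big).$$

Then

$$\|z-x\|_\infty\le\zeta,\qquad\|y-\dot x\|_1\le2\zeta,\qquad\int_0^1\alpha\,dt\le I(x)+2\zeta,$$

and $d(g,0)\le\sup_id(g_{v_i},0)+\zeta$.

Put $\xi=x(0)$, $a=e(x)$ and $\ell=\mu+2\zeta-\int\alpha$. These depend continuously on the parameter, and $\ell\ge\mu-I(x)\ge l(a)$. So $\omega=(\xi,g,(a,\ell))$ is a family of states. By (14), $|\omega|<\delta_3$ when $\delta_4$ is small. The other assertions follow from the displayed estimates. ∎

**Proof of Theorem 1.** Suppose that no multipliers exist. We show that $x_*=0$ is $\mathcal K$-regular.

Take $\sigma,\delta_1,\delta_2$ from Section 4. Choose $\delta_3$ so small that $|\omega|<2\delta_3$ implies

$$|\omega|<\min\{\delta_1,\delta_2\},\qquad\delta_3+\sqrt{P(\omega)}<\delta_1,$$

and take $\delta_4$ from Lemma 4. A number $\gamma\in(0,1)$ will be fixed below. The constants $C_i$ depend only on $k,\beta,\sigma$.

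Let $(x,\mu,r)$ be a family with $J(x)\le\mu$, $\|x\|<\delta_4$, $|\mu|<\delta_4$ and $0<r<\delta_4$. Put

$$F(\omega)=c(\omega)+\frac{P(\omega)}{2\gamma r}.$$

Lemma 4 with $\zeta=\gamma r$ gives a family $\omega_0$ with $F(\omega_0)\le\mu+C_1\gamma r$.

Fix an integer $M\ge1/(\delta_1\gamma)$. We construct families $\omega_1,\dots,\omega_M$ with $d(\omega_i,\omega_0)\le ir/M$. Given $\omega_i$, put

$$\tau=\gamma r+\sqrt{P(\omega_i)},\qquad\lambda=\gamma r/\tau,\qquad\rho=r/M.$$

Since $|\omega_i|<2\delta_3$, the quadruple $(\omega_i,\lambda,\tau,\rho)$ is $\delta_1$-small. Also $E_{\lambda,\tau}=\lambda F$ with $0<\lambda\le1$. So Theorem 2 gives $\omega_{i+1}$ with

$$d(\omega_{i+1},\omega_i)\le r/M,\qquad F(\omega_{i+1})\le F(\omega_i)-\sigma r/M.$$

After $M$ steps, $d(\omega_M,\omega_0)\le r$ and $F(\omega_M)\le F(\omega_0)-\sigma r$. Because $c$ is Lipschitz with constant 1, we also have

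$$P(\omega_M)\le P(\omega_0)+2\gamma r^2\le C_2r^2.$$

Apply Corollary 2 to $\omega_M$ and put $x'=x_{\hat\omega}$. Then $\|x'-x\|\le C_3r$, where we may take $C_3\ge1$. By (8),

$$J(x')\le c(\omega_M)+\frac{\sqrt{P(\omega_M)}}\sigma\le F(\omega_M)+\frac{\gamma r}{2\sigma^2}\le\mu-\sigma r+C_4\gamma r.$$

Fix $\gamma$ so that $C_4\gamma\le\sigma/2$. Running the construction with $r/C_3$ in place of $r$ gives (3) with the rate $\sigma/(2C_3)$. Thus $x_*$ is $\mathcal K$-regular, contrary to assumption.

For the last assertion of the theorem, suppose that $\lambda=0$. Then (b) forces $p(t)=0$ at almost every $t$ where $\dot x_*(t)$ is interior to the domain. By (a) and (7), $|\dot p|\le k|p|$. Gronwall's inequality gives $p=0$, which is excluded. ∎

**Proof of Corollary 1.** The integrand of $J_R$ satisfies (H₂) and (H₃): near $x_*(t)$ it is at least $-k_R(t)$, and its proximal subgradients $(w,v)$ satisfy $|w|\le k_R(t)$. It agrees with $L$ near $(x_*(t),\dot x_*(t))$. Theorem 1 therefore gives $\lambda=1$ and an arc $p_R$ satisfying (1), (c), and (b) for $|y-\dot x_*(t)|\le R$. This proves the first assertion.

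For $R\ge1$, (1) gives $|\dot p_R|\le k_1$ and (b) gives $|p_R|\le2k_1$ almost everywhere. Along a sequence $R\to\infty$, the arcs $p_R$ therefore converge uniformly to an arc $p$, and their derivatives converge weakly in $L_1$. Conditions (b) and (c) pass to the limit.

By Carathéodory's theorem, for a.e. $t$ every cluster point of $\dot p_R(t)$ lies in the compact convex set on the right side of (1) for $p$. Mazur's theorem gives (1), as in Step 3 above. ∎

## 6 Arcs of Mountain Pass Type

Theorem 1 allows minimax methods to produce solutions of (1). Here is one instance.

**Theorem 3** *Let $l=\varphi+\delta_D$, with $\varphi$ Lipschitz and $D$ compact and convex. Let $L$ be finite and measurable in $t$. Suppose that, for some $m>0$, the function $L(t,x,y)-m|y|^2$ is nonnegative and convex in $y$, and that*

$$|L(t,x,y)-L(t,x',y)|\le(k(t)+\beta|y|^2)|x-x'|$$

*for all $x,x',y$, with $k\in L_1$. Suppose that arcs $x_0,x_1$ and a number $R\in(0,\|x_1-x_0\|)$ satisfy*

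$$\max\{J(x_0),J(x_1)\}<c_0:=\inf\{J(x):\|x-x_0\|=R\}.$$

*Then there are arcs $x_*$ and $p$, with $c_0\le J(x_*)<\infty$, that satisfy (1), the Weierstrass condition with $\lambda=1$, and $(p(0),-p(1))\in\bar\partial\varphi(a_*)+N_D(a_*)$.*

**Proof.** Sublevel sets of $J$ are bounded in $W_2^1$. For $v,x$ in such a set and $r\in[0,1]$, convexity and the Lipschitz bounds give

$$J(v+r(x-v))\le(1-r)J(v)+rJ(x)+Cr\|x-v\|_\infty,\tag{15}$$

with $C$ depending on the set.

Consider $f(x,\mu)=\mu$ on the complete metric space $\operatorname{epi}J$. By (15), $J$ is bounded on the segment from $x_0$ to $x_1$, so the points $(x_i,J(x_i))$ can be joined by a path in $\operatorname{epi}J$. Let $\bar c\ge c_0$ be the infimum over such paths of the maximum of $f$.

The metric mountain pass theorem [10, 11] gives a point with $f=\bar c$ and $|df|=0$, provided that every sequence $(v_j,\mu_j)$ with $\mu_j\to\bar c$ and $|df|(v_j,\mu_j)\to0$ has a convergent subsequence. We verify this condition.

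We may assume that $v_j\to x$ uniformly and $\dot v_j\to\dot x$ weakly in $L_2$. The functional $\Phi(y)=l(e(x))+\int_0^1L(t,x,y)\,dt$ is convex and l.s.c. on $L_2$, and $\Phi(\dot v_j)=J(v_j)+o(1)$. Hence $J(x)\le\bar c$.

Suppose that $J(x)<\bar c$. By (15), for large $j$ the deformation

$$((v,\mu),r)\mapsto\big(v+r(x-v),\ \mu-r(\bar c-J(x))/2\big)$$

maps a neighborhood of $(v_j,\mu_j)$ in $\operatorname{epi}J$ into $\operatorname{epi}J$. Its speed is bounded independently of $j$. This keeps $|df|(v_j,\mu_j)$ away from zero, a contradiction.

So $\Phi(\dot v_j)\to\Phi(\dot x)=J(x)=\bar c$. By strong convexity and weak lower semicontinuity,

$$\frac m4\|\dot v_j-\dot x\|_2^2\le\frac{\Phi(\dot v_j)+\Phi(\dot x)}2-\Phi\Big(\frac{\dot v_j+\dot x}2\Big)\longrightarrow0.$$

This proves the compactness condition.

We obtain a point $(x_*,\bar c)$ with $|df|=0$. The preceding argument, applied to the constant sequence, gives $J(x_*)=\bar c$. Then $|dJ|(x_*)=0$, since a deformation (3) would yield the descent $(x',\mu-\sigma r)$ for $f$. Finally, (H₃) holds because $|y|^2\le L/m$. Theorem 1 and Proposition 1(ii) complete the proof. ∎

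## 7 Examples

The first example explains the form of the transversality condition. The second shows that Theorem 1 cannot be obtained from the inclusion $0\in\bar\partial J(x_*)$.

**Example 1.** Let $n=1$ and $J(x)=-|x(0)|+\int_0^1\dot x^2dt$. For small $\rho>0$, take the constant arcs $x\equiv\theta$, $|\theta|\le\rho$, with $\mu=-|\theta|$ and $r=\rho/2$. If a family $x'$ satisfied (3), its initial value would change sign and so vanish for some $\theta$. There $J(x')\ge0>\mu-\sigma r$, which is impossible.

Hence the zero arc has zero weak slope. Its only adjoint arc is $p=0$, whereas $\partial l(0,0)=\{(\pm1,0)\}$. Thus (5) can fail at a critical arc.

In fact, for any $l$, every vector $(q_0,q_1,-1)\in N^{\mathcal K}$ is needed in (c). Let $p$ be affine with $p(0)=q_0$ and $p(1)=-q_1$, and put $L=\langle\dot p,x\rangle+\langle p(t),y\rangle$. Then $J(x)=l(e(x))-\langle q,e(x)\rangle$, and (b) makes $p$ the only possible adjoint arc.

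Any arc $x_*$ with $e(x_*)=a_*$ is $\mathcal K$-critical for this $J$. Suppose not. Given a family $s=(a,\ell)$ in $S$ near $s_*$, add an affine arc to $x_*$ to obtain endpoints $a$, and put $\mu=\ell-\langle q,a\rangle$. From (3) we get

$$s'=\big(e(x'),\ \mu-\sigma r+\langle q,e(x')\rangle\big)\in S.$$

After rescaling $r$, this satisfies (4) for $\eta=(q,-1)$, a contradiction.

**Example 2.** Take the following case of [16, Example 2]:

$$J(x)=x(0)+\int_0^1\max\{|\dot x|-|x|,0\}\,dt.$$

This functional is Lipschitz on $W_1^1$. Choose measurable functions $\phi_j$ with values $\pm1$ that converge weakly\* in $L_\infty$ to $1-t$, and put $x_j(t)=j^{-1}\exp(2\int_0^t\phi_j)$. Then $x_j\to0$ and $|\dot x_j|=2x_j>0$. So $J$ is Gâteaux differentiable at $x_j$, and for every arc $v$,

$$J'(x_j)v=v(0)+\int_0^1(\phi_j\dot v-v)\,dt\longrightarrow v(0)+\int_0^1\big((1-t)\dot v-v\big)dt=0.$$

Consequently $0\in\bar\partial J(0)$. Moreover, $p(t)=1-t$ satisfies (2), the Weierstrass condition and (5) along the zero arc.

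On the other hand, every proximal subgradient of $L$ is zero or has the form $\nu(-\operatorname{sgn}x,\operatorname{sgn}y)$ with $xy\ne0$ and $0\le\nu\le1$. So (1) requires $|\dot p|\le|p|$. By Proposition 1(ii), (c) requires $p(0)=1$ and $p(1)=0$, and these demands are incompatible. Theorem 1 therefore shows that $|dJ|(0)>0$, although the zero arc is critical in the sense of Clarke's generalized gradient.

## References

[1] A. A. Agrachev and S. A. Vakhrameev, Morse theory and optimal control problems, in Nonlinear Synthesis, Birkhäuser, Boston, 1991.

[2] P. Bettiol and R. B. Vinter, Principles of Dynamic Optimization, Springer, 2024.

[3] A. Bressan and G. Colombo, Extensions and selections of maps with decomposable values, Studia Math. **90**, 69–86 (1988).

[4] I. Campa and M. Degiovanni, Subdifferential calculus and nonsmooth critical point theory, SIAM J. Optim. **10**, 1020–1048 (2000).

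[5] K.-C. Chang, Variational methods for non-differentiable functionals and their applications to partial differential equations, J. Math. Anal. Appl. **80**, 102–129 (1981).

[6] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[7] F. H. Clarke, A decoupling principle in the calculus of variations, J. Math. Anal. Appl. **172**, 92–105 (1993).

[8] F. H. Clarke, Necessary conditions in dynamic optimization, Mem. Amer. Math. Soc. **173**, no. 816 (2005).

[9] J.-M. Coron, L. Deng and X. Zhang, A Palais–Smale type condition for optimal control problems, arXiv:2610.13070 (2026).

[10] J.-N. Corvellec, M. Degiovanni and M. Marzocchi, Deformation properties for continuous functionals and critical point theory, Topol. Methods Nonlinear Anal. **1**, 151–171 (1993).

[11] M. Degiovanni and M. Marzocchi, A critical point theory for nonsmooth functionals, Ann. Mat. Pura Appl. **167**, 73–100 (1994).

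[12] A. Fryszkowski, Continuous selections for a class of non-convex multivalued maps, Studia Math. **76**, 163–174 (1983).

[13] A. D. Ioffe, Euler–Lagrange and Hamiltonian formalisms in dynamic optimization, Trans. Amer. Math. Soc. **349**, 2871–2900 (1997).

[14] A. D. Ioffe, On generalized Bolza problem and its application to dynamic optimization, J. Optim. Theory Appl. **182**, 285–309 (2019).

[15] A. D. Ioffe, Towards the theory of strong minimum. A view from variational analysis, arXiv:1904.10647 (2019).

[16] A. D. Ioffe and R. T. Rockafellar, The Euler and Weierstrass conditions for nonsmooth variational problems, Calc. Var. Partial Differential Equations **4**, 59–87 (1996).

[17] A. Ioffe and E. Schwartzman, Metric critical point theory 1. Morse regularity and homotopic stability of a minimum, J. Math. Pures Appl. **75**, 125–153 (1996).

[18] G. Katriel, Mountain pass theorems and global homeomorphism theorems, Ann. Inst. H. Poincaré Anal. Non Linéaire **11**, 189–209 (1994).

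[19] P. D. Loewen and R. T. Rockafellar, Optimal control of unbounded differential inclusions, SIAM J. Control Optim. **32**, 442–470 (1994).

[20] B. S. Mordukhovich, Discrete approximations and refined Euler–Lagrange conditions for nonconvex differential inclusions, SIAM J. Control Optim. **33**, 882–915 (1995).

[21] R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[22] R. B. Vinter and H. Zheng, The extended Euler–Lagrange condition for nonconvex variational problems, SIAM J. Control Optim. **35**, 56–77 (1997).
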